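# REMOVING ASPECT RATIO FROM CONSTRAINED $k$-CENTER CLUSTERING BY SORTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit radius guessing for constrained $k$-center problems on $n$ points in $\mathbb{R}^d$. A recent multi-scaling theorem states that a near-linear number of candidate radii, computable in near-linear time, includes a $(1+\epsilon)$-approximation of the optimal radius, however large the aspect ratio is. Its proof imports a hierarchical tree embedding and maps the tree nodes to distance scales. We give a short, self-contained proof that needs neither step. Each point is labeled by its side of every gap between consecutive coordinate values, widest gap first, and the labels are sorted. The $n-1$ adjacent pairs then account for all pairwise distances up to a factor $nd$. The procedure is deterministic and takes $O(nd\log n)$ time, so the theorem follows with slightly better bounds. The same sorted list gives the accompanying theorem for $k$-center with outliers, without sampling or data reduction and without its factor-2 loss.

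## 1 INTRODUCTION

The $k$-center problem asks for $k$ balls of the smallest common radius that cover a dataset. Applications often modify this task by permitting outliers (Charikar et al., 2001) or by requiring fairness (Bera et al., 2019; Chen et al., 2019; Mahabadi & Vakilian, 2020). Many algorithms for these variants must be given an estimate of the optimal radius. Searching for it over the whole range of distances makes the running time depend on the aspect ratio $\Delta$, the largest pairwise distance divided by the smallest positive one. No function of $n$ and $d$ bounds $\Delta$.

The paper *Removing Aspect Ratio in the Running Time for Constrained $k$-Center Clustering*, cited here as [MS], removes this dependence. Its main result (Corollaries 1 and 2 there) constructs $O(n\log(nd)/\epsilon^2)$ candidate radii in time $O(nd\log^2 n/\epsilon^2)$ and runs any radius-guessing algorithm on $O(\log(n\log d)/\epsilon)$ of them. The proof has two layers. The first is a cited construction of a hierarchically well-separated tree (HST) with distortion $nd$ (Har-Peled, 2011). The second assigns tree nodes to buckets of scales and shows, by a case analysis along leaf-to-root paths, that no relevant scale is missed. A related multi-scale construction appears in Huang & Xu (2022). For outliers, Theorem 1 of [MS] adds a sampling theorem and a furthest-first summary.

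Other approaches give parts of this result. Well-separated pair decompositions (Callahan & Kosaraju, 1995) supply $O(n)$ approximate distances, and searching such a list is standard (see, e.g., Colombe & Fox, 2021). Net-and-prune (Har-Peled & Raichel, 2015) also avoids $\Delta$. Both techniques have constants exponential in $d$. A random projection onto a line, which [MS] uses to estimate $\Delta$, preserves distances up to polynomial factors but gives up determinism. Using every gap between consecutive coordinate values as a scale is deterministic but makes the list $d$ times longer. The difficulty is to obtain only $O(n)$ scales, deterministically, in time near-linear in $nd$. In [MS], this is the work done by the cited HST construction.

### 1.1 OUR CONTRIBUTION

We show that a lexicographic sort does this work. Table 1 compares the resulting bounds.

- We prove the main result of [MS] from one inequality about coordinate gaps and one property of sorted strings (Theorem 1). The algorithm uses sorting, a lookup table and binary search. The proof invokes no embedding theorem and no lemma of [MS].
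- For $k$-center with outliers, we locate the correct scale by counting points in intervals of the sorted list (Theorem 2). This implies Theorem 1 of [MS] and improves its approximation ratio.

| Problem | Approximation | Time | Ref |
|---|---|---|---|
| Constrained $k$-center | $\zeta+\epsilon$ | $O(nd\log^2 n/\epsilon^2+T\log(n\log d)/\epsilon)$ | [MS], Corollary 2 |
| | $\zeta+\epsilon$ | $O(nd\log n+(N+T)\log N)$, with $N=O(n\log(nd)/\epsilon)$ | Theorem 1 |
| $k$-center with outliers | $2\zeta+\epsilon$ | $\tilde O(nd/\epsilon^2)+O(T\log(kd\log n)/\epsilon)$ | [MS], Theorem 1 |
| | $\zeta+\epsilon$ | $O(nd\log n+m+T\log m)$, with $m=O(\log(nd)/\epsilon)$ | Theorem 2 |

Table 1: Guarantees obtained from a radius-guessing algorithm with constant ratio $\zeta$ and time $T$ per guess. Bi-criteria guarantees carry over unchanged.

Our ingredients have well-known precedents. Cutting along a wide empty axis-parallel slab underlies the approximate spanning tree of Har-Peled (2001), which is the closest earlier construction, and our sorted list can be read as an implicit HST. Sorting points by long labels that are never written down is familiar from the Z-order (Chan, 2002). The property of sorted strings is the longest-common-prefix identity used for suffix arrays (Manber & Myers, 1993), and the lookup table is the usual one for range minima (Bender & Farach-Colton, 2000).

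The simplification comes from fixing the gaps once, for the whole dataset. A recursive construction must find a new cut in each subset and control the cost of unbalanced splits. Fixed gaps define a total order on the labels, to which merge sort applies directly.

## 2 PRELIMINARIES

Let $P\subset\mathbb{R}^d$ consist of $n\ge2$ points, possibly with repetitions. We write $p[j]$ for the $j$-th coordinate of $p$ and $\delta(p,q)$ for Euclidean distance. Arithmetic operations and comparisons take unit time. In complexity bounds, $\log x$ means $\max\{1,\log_2x\}$.

A solution consists of disjoint clusters $P_1,\dots,P_k\subseteq P$ and centers $C=(c_1,\dots,c_k)$. Its cost is the largest $\delta(p,c_i)$ with $p\in P_i$. A constraint specifies the feasible solutions, and $L^*$ denotes their minimum cost. Four problems are studied in [MS].

- *Outliers:* at most $z<n$ points are left unclustered. In the other three problems, every point is clustered.
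- *Individual fairness:* the distance $\delta(p,C)$ from each $p$ to its nearest center is at most $\tau$ times the distance from $p$ to its $\lceil n/k\rceil$-th nearest neighbor.
- *Proportional fairness:* for each $y\in P$, every set of at least $\lceil n/k\rceil$ points contains a point $p$ with $\delta(p,C)\le\rho\,\delta(p,y)$.
- *$(\alpha,\beta)$-fairness:* the fraction of each color in each cluster lies between prescribed bounds.

**Definition 1.** *An instance is **anchored** if $L^*=0$ or some $p,q\in P$ satisfy $L^*/2\le\delta(p,q)\le2L^*$.*

The main result of [MS] is phrased for any constrained instance. Its proof obtains exactly this condition by moving a center into its cluster, and it uses nothing else about the constraint. Some such condition is necessary, since a finite list computed from $P$ cannot accommodate centers prescribed arbitrarily far away. The following lemma verifies it for all four problems at once. All proofs are given in full in Appendix A.

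**Lemma 1.** *Every feasible instance of the four problems above is anchored. So is every feasible instance whose constraint involves only the clusters, or whose centers must belong to $P$.*

**Definition 2.** *A **radius-guessing algorithm** with ratio $\zeta\ge1$ receives $L\ge0$ and, within time $T$, either fails or returns a solution of cost at most $\zeta L$. It does not fail if $L\ge L^*$.*

In the bi-criteria case, the returned solution satisfies a specified relaxation of the constraint. We always output a solution returned on the original instance, so that guarantee is inherited. If the algorithm is randomized, our conclusions hold whenever its calls behave as specified.

## 3 ASPECT RATIO INDEPENDENT RADIUS GUESSING BY SORTING

The plan is to find $n-1$ numbers, one of which is within a factor $2nd$ of $L^*$. Such a rough estimate is easy to refine. For $0<\lambda\le1$ and $x\ge0$, define

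$$m=\lceil\log_{1+\lambda}(4nd)\rceil=O(\log(nd)/\lambda),\qquad G(x)=\{(1+\lambda)^t\,x/2:\ t=0,\dots,m\}.$$

Taking the first term of this progression that is at least $L^*$ shows that

$$x/2\le L^*\le 2nd\,x\quad\Longrightarrow\quad L^*\le L\le(1+\lambda)L^*\ \text{ for some }L\in G(x).\tag{1}$$

### 3.1 THE GAP-SORTING TECHNIQUE

A **gap** is a triple $(j,a,b)$, where $a<b$ are consecutive distinct values of the $j$-th coordinate on $P$. Its **width** is $b-a$. There are fewer than $nd$ gaps. We order them by decreasing width, breaking ties by $(j,a)$.

The **label** of $p\in P$ has one bit for each gap, in this order. The bit is $0$ if $p[j]\le a$ and $1$ if $p[j]\ge b$. A gap **separates** two points if their bits at that gap differ. Let $w(p,q)$ be the width of the first, and hence widest, gap separating $p$ and $q$, with $w(p,q)=0$ if there is none.

---

**Algorithm 1** Gap-Sorting$(P,\lambda)$

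**Input:** A dataset $P$ and a parameter $0<\lambda\le1$.
**Output:** A list $\mathcal L$ of candidate radii.

1. Sort $P$ lexicographically by label, obtaining $p_1,\dots,p_n$.
2. Set $w_i=w(p_i,p_{i+1})$ for $1\le i<n$.
3. **Return** $\mathcal L=\{0\}\cup G(w_1)\cup\dots\cup G(w_{n-1})$.

---

For example, the points $(0,0)$, $(2,1)$, $(1,100)$ have gaps of widths $99,1,1,1$. Their labels are $0000$, $0111$, $1101$, so $w_1=1$ and $w_2=99$.

Two observations explain the algorithm. The widths of the gaps separating two points add up to their $\ell_1$ distance. Also, in a sorted list of strings, the first position at which two strings differ is the first position at which some adjacent pair differs.

**Lemma 2.** *(i) For all $p,q\in P$, we have $w(p,q)\le\delta(p,q)\le nd\cdot w(p,q)$.*

*(ii) For all $s<t$, we have $w(p_s,p_t)=\max\{w_s,\dots,w_{t-1}\}$.*

The labels are too long to write down. However, comparing two of them requires only the first separating gap, which two table lookups per coordinate will find.

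**Lemma 3.** *Steps 1 and 2 of Algorithm 1 can be performed deterministically in time $O(nd\log n)$.*

By Lemma 2, every positive pairwise distance lies in some interval $[w_i,\,nd\,w_i]$. Together with (1), this gives the main result of [MS].

**Theorem 1.** *Let $0<\lambda\le1$ and $N=n(m+1)=O(n\log(nd)/\lambda)$.*

*(a) Algorithm 1 deterministically returns at most $N$ radii in time $O(nd\log n+N)$. For every anchored instance on $P$, one of them satisfies $L^*\le L\le(1+\lambda)L^*$.*

*(b) On such an instance, any single-criterion or bi-criteria radius-guessing algorithm with ratio $\zeta$ yields a solution of cost at most $(1+\lambda)\zeta L^*$ in total time $O(nd\log n+(N+T)\log N)$.*

*In particular, for constant $\zeta$ and $0<\epsilon\le1$, ratio $\zeta+\epsilon$ is achieved in time*

$$O\!\left(\frac{nd\log^2n}{\epsilon^2}+T\cdot\frac{\log(n\log d)}{\epsilon}\right).$$

### 3.2 PROBLEM-SPECIFIC SELECTION OF THE SCALE

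For $k$-center with outliers, the correct scale can be identified before any guess is tested. The idea resembles the counting of occupied quadtree cells by which Draganov et al. (2024) estimate the $k$-median cost. Here the cells are intervals of the sorted list.

For $r\ge0$, cut the list $p_1,\dots,p_n$ after every $p_i$ with $w_i>r$, and call the pieces **$r$-blocks**. Call $r$ **sufficient** if some $k$ or fewer $r$-blocks together contain at least $n-z$ points.

**Lemma 4.** *There is a smallest sufficient value $r_0$, and it can be computed from $w_1,\dots,w_{n-1}$ in time $O(n\log n)$. For $k$-center with $z$ outliers, $r_0/2\le L^*\le nd\,r_0$.*

It is therefore enough to search the single progression $G(r_0)$.

**Theorem 2.** *Let $0<\lambda\le1$. For $k$-center with outliers, any radius-guessing algorithm with ratio $\zeta$ that discards at most $\zeta'z$ points yields a solution of cost at most $(1+\lambda)\zeta L^*$ that discards at most $\zeta'z$ points. The total time is $O(nd\log n+m+T\log m)$, where $m=O(\log(nd)/\lambda)$.*

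Already $\lambda=1$ gives ratio $2\zeta$ in time $O(nd\log n+T\log\log(nd))$. This implies Theorem 1 of [MS], as stated in Table 1, because $\log\log(nd)=O(\log(d\log n))$.

## 4 CONCLUSIONS AND DISCUSSIONS

Sorting the points by their sides of the coordinate gaps exposes all the distance scales of a Euclidean dataset. This proves the multi-scaling theorem and its refinement for outliers, with no loss in any of their bounds.

We have not revisited the specialized fair clustering algorithms in the appendix of [MS], and we make no experimental claims. The method needs coordinates, so it does not address general metrics. Its lookup tables occupy $O(nd\log n)$ words, and it would be useful to compare its practical performance with that of tree-based preprocessing.

## REFERENCES

[MS] Anonymous. Removing aspect ratio in the running time for constrained $k$-center clustering. Manuscript.

M. A. Bender and M. Farach-Colton. The LCA problem revisited. *LATIN*, 2000.

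S. Bera, D. Chakrabarty, N. Flores, and M. Negahbani. Fair algorithms for clustering. *NeurIPS*, 2019.

P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *Journal of the ACM*, 1995.

T. M. Chan. Closest-point problems simplified on the RAM. *SODA*, 2002.

M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. *SODA*, 2001.

X. Chen, B. Fain, L. Lyu, and K. Munagala. Proportionally fair clustering. *ICML*, 2019.

C. Colombe and K. Fox. Approximating the (continuous) Fréchet distance. arXiv:2007.07994, 2021.

A. Draganov, D. Saulpic, and C. Schwiegelshohn. Settling time vs. accuracy tradeoffs for clustering big data. arXiv:2404.01936, 2024.

S. Har-Peled. A replacement for Voronoi diagrams of near linear size. *FOCS*, 2001.

S. Har-Peled. *Geometric Approximation Algorithms*. American Mathematical Society, 2011.

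S. Har-Peled and B. Raichel. Net and prune: A linear time algorithm for Euclidean distance problems. *Journal of the ACM*, 2015.

Z. Huang and J. Xu. In-range farthest point queries and related problem in high dimensions. arXiv:2206.07592, 2022.

S. Mahabadi and A. Vakilian. Individual fairness for $k$-clustering. *ICML*, 2020.

U. Manber and G. Myers. Suffix arrays: A new method for on-line string searches. *SIAM Journal on Computing*, 1993.

# A APPENDIX: MISSING PROOFS

## A.1 MISSING PROOFS IN GAP-SORTING

*Proof of Lemma 2.* (i) A separating gap in coordinate $j$ has width at most $|p[j]-q[j]|\le\delta(p,q)$. The widths of all separating gaps sum to $\|p-q\|_1\ge\delta(p,q)$, and there are fewer than $nd$ of them.

(ii) If $p_s$ and $p_t$ have the same label, so do all points between them, and both sides are zero. Otherwise, let $g$ be the first gap separating $p_s$ and $p_t$. Since the list is sorted, the labels of $p_s,\dots,p_t$ all agree before position $g$. Thus none of $w_s,\dots,w_{t-1}$ exceeds the width of $g$. The bit at $g$ changes between some $p_i$ and $p_{i+1}$ with $s\le i<t$, and this $w_i$ equals the width of $g$. $\square$

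*Proof of Lemma 3.* Sort each coordinate, list its gaps from left to right, and record the rank of each point among the distinct values. The gaps of this coordinate that separate two given points form a contiguous run, whose ends are determined by the two ranks.

For every run whose length is a power of two, store the gap that comes first in the order of Section 3.1. Each entry follows in constant time from those of its two halves, so the tables take $O(nd\log n)$ time in total. A run of length $\ell\ge1$ is the union of two stored runs of length $2^{\lfloor\log_2\ell\rfloor}$, and we tabulate these exponents for all $\ell<n$.

Hence the first gap separating two points, if there is one, is the first of at most $2d$ table entries. It determines both $w$ and the order of the two labels. Each comparison therefore costs $O(d)$, and merge sort makes $O(n\log n)$ comparisons. Step 2 makes $n-1$ more. $\square$

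*Proof of Theorem 1.* (a) The list has at most $1+(n-1)(m+1)\le N$ entries, and the time bound follows from Lemma 3. If $L^*=0$, take $L=0$. Otherwise, choose $p,q$ as in Definition 1. By Lemma 2, some $i$ satisfies $w_i\le\delta(p,q)\le nd\,w_i$. Then $w_i/2\le L^*\le2nd\,w_i$, and (1) applies.

(b) Sort $\mathcal L$. The radius-guessing algorithm succeeds on the last entry, by (a). If it succeeds on the first entry, return that solution. Otherwise, bisect while maintaining a failed lower entry and a successful upper entry. When they are adjacent, return the solution found for the upper one.

A failed entry is smaller than $L^*$. In both cases, the entry used is therefore no larger than the radius $L$ from (a), and the cost is at most $(1+\lambda)\zeta L^*$. The search makes $O(\log N)$ calls.

For the last statement, set $\lambda=\epsilon/\zeta$. Since $N=O(n\log n\log d/\epsilon)$, we have

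$$\log N=O\!\left(\frac{\log(n\log d)}{\epsilon}\right),\qquad N\log N=O\!\left(\frac{n\log^2n\,\log^2d}{\epsilon^2}\right)=O\!\left(\frac{nd\log^2n}{\epsilon^2}\right).\qquad\square$$

## A.2 MISSING PROOFS FOR $k$-CENTER WITH OUTLIERS

*Proof of Lemma 4.* As $r$ grows, blocks only merge, and they do so only at the values $w_i$. At $r=\max_iw_i$ there is a single block. Thus sufficiency is monotone, and $r_0$ exists and belongs to $\{0,w_1,\dots,w_{n-1}\}$. Sort these values and use binary search. Each test takes $O(n)$ time by a counting sort of the block sizes.

By Lemma 2(ii), two points share an $r$-block exactly when $w(p,q)\le r$. By Lemma 2(i), every $r_0$-block therefore has diameter at most $nd\,r_0$. Choosing one point as a center in each of the at most $k$ blocks that make $r_0$ sufficient gives $L^*\le nd\,r_0$.

Conversely, two points of an optimal cluster satisfy $w(p,q)\le\delta(p,q)\le2L^*$. Each optimal cluster thus lies in one $2L^*$-block. Hence $2L^*$ is sufficient, and $r_0\le2L^*$. $\square$

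*Proof of Theorem 2.* Compute $r_0$ in time $O(nd\log n)$ using Lemmas 3 and 4. By Lemma 4 and (1), $G(r_0)$ contains a radius in $[L^*,(1+\lambda)L^*]$. Generate its $m+1$ terms in order and search them as in the proof of Theorem 1(b). $\square$

## A.3 MISSING PROOF FOR THE CONSTRAINTS

*Proof of Lemma 1.* If the centers must belong to $P$, then $L^*$ is zero or a pairwise distance. In the remaining cases, fix an optimal solution. For individual and proportional fairness, we may assume that it assigns every point to a nearest center. Let $D$ be the largest cluster diameter. It is zero or a pairwise distance, and $D\le2L^*$. We show that $L^*\le D$.

Move the center $c$ of each nonempty cluster to the nearest point $c'$ of that cluster's convex hull. Every point $p$ of the cluster satisfies $\langle c-c',p-c'\rangle\le0$, so $\delta(p,c')\le\delta(p,c)$.

The new solution is feasible. Constraints that involve only the clusters, including outliers and $(\alpha,\beta)$-fairness, are unaffected. Individual and proportional fairness are preserved because no distance $\delta(p,C)$ increases.

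Finally, the ball of radius $D$ around $p$ contains its cluster, and hence contains $c'$. The new solution therefore has cost at most $D$, which gives $L^*\le D\le2L^*$. $\square$
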